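\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dord}{D_{\rm ord}}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\newcommand{\Ex}{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{What a Covariance Matrix Cannot Tell Its Reader:\\
Sharp Limits on Correcting Peelle's Pertinent Puzzle\\
When the Normalization Uncertainty Is Undisclosed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peelle's Pertinent Puzzle is easily removed by anyone who knows how the covariance matrix was assembled. We determine how much of it can be removed by a reader who has only the central values and their total covariance. We consider $N$ Gaussian measurements of one positive quantity, with an unknown additive covariance and one shared normalization uncertainty of undisclosed size, evaluated at the measured values. The relative uncertainty $\lambda$ of the exact combination tends to zero.

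We find the minimax mean squared error over all procedures, with its sharp constant and uniformly in $N$. If the additive covariance is otherwise unrestricted, the relative excess over a fully informed reader is of order $\min\{N^2\lambda^2,\,1/(N\lambda^2)\}$. The puzzle is thus harmless for $N\ll1/\lambda$ and, in the worst case, irreparable for $1/\lambda\ll N\ll1/\lambda^2$. It becomes repairable for $N\gg1/\lambda^2$, where the goodness of fit, which is ancillary in the full model, supplies the missing information. In the intermediate range, every calibrated confidence belt disagrees with the exact likelihood-ratio belt, in the worst case, at least as often as an independent coin would. For fixed $N$ and $68.27\%$ belts, exactly half of the worst-case first-order ordering discrepancy recently found by Dorigo is unavoidable.

We also obtain the sharp risk when the error of the unweighted mean is bounded, both in this model and for covariances with an arbitrary weak Lipschitz dependence on the data. In each case there is an explicit regime in which the unweighted mean is asymptotically minimax, so that the published covariance does not improve the worst-case estimate at all.
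\end{abstract}

\section{Introduction}
\label{sec:intro}

Many measurements reach their users as a list of central values and one total covariance matrix. When a relative normalization uncertainty enters that matrix through the measured values, a least-squares fit comes out too low. This is Peelle's Pertinent Puzzle (PPP), also called the D'Agostini bias \cite{Dagostini,Neudecker}. Dorigo \cite{Dorigo} recently showed that the damage extends to the likelihood-ratio ordering \cite{FC} of the experiment. He measured it by $\Dord$, the probability that two confidence belts make opposite decisions about the true value. For $N$ measurements whose combination has relative uncertainty $\lambda$, he found that the calibrated least-squares belt and the exact belt, at the $68.27\%$ level, differ by
\begin{equation}
\Dord=2\phi(1)\,\beta\,(N-1)\,\lambda+o(\lambda).
\label{eq:dorigo}
\end{equation}
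Here $\phi$ is the standard normal density and $\beta\in[0,1]$ is the share of the variance due to normalization.

Equation~\eqref{eq:dorigo} describes one way of using the published numbers. It leaves open whether the ordering has been lost in the publication or only in the fit. We answer that question by optimizing over everything a reader could do.

\paragraph{Why the reader's position matters.}
The established cures re-evaluate the normalization term at a common estimate or at a theory prediction \cite{Neudecker,Ball,Lachaume}. They require the size of that term. If the remaining covariance is known to be diagonal, as in Ref.~\cite{Dorigo}, the size can be read from the off-diagonal entries. If the remaining covariance is a full matrix, as it is after unfolding or after other systematic effects have been added, this is no longer possible. Fits to neutrino cross sections therefore use remedies that act on the total matrix, such as norm--shape transformations and quantile mapping \cite{GENIE,Abe}. It has long been recognized that the puzzle is ambiguous until the origin of the uncertainties is specified \cite{Hanson}. We know of no earlier bound on what an arbitrary remedy can achieve.

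Related effects are known outside physics. Altonji and Segal \cite{AltonjiSegal} observed that equal weights can outperform estimated optimal weights that are correlated with the data. Wiens \cite{Wiens} showed that ordinary least squares is minimax among generalized least-squares estimators over certain classes of fixed covariances. The best compromise between an efficient but possibly biased Gaussian estimator and a noisier unbiased one is governed by the bounded normal mean problem \cite{Bickel,AKS}. Our risk formula has that form. The new step is to show that an entire publication, matrix included, reduces to such a problem, and to find its noise level.

\paragraph{Main findings and consequences.}
All results assume Gaussian measurement errors. Findings (i)--(iii) concern a common mean with one shared normalization of undisclosed size. Findings (ii)--(iv) are asymptotic, and their lower bounds are worst-case statements.

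\begin{enumerate}[leftmargin=2.2em,label=(\roman*)]
\item The published numbers contain an exact location experiment for the squared normalization uncertainty. It consists of the reciprocals of the partial sums of the fitted $\chi^2$ (Proposition~\ref{prop:exact}).

\item Write $\nu=N-1$, and let $\kappa\le\infty$ bound the additional relative error of the unweighted mean. As $\lambda\to0$, the least achievable worst-case relative mean squared error is
\begin{equation}
\boxed{\;R\sim\lambda^2+\rho\Bigl(\frac{\nu\lambda^2}{2},\,v\Bigr),
\qquad \frac1v=\frac{2\nu}{3}+\frac1{\kappa^2},\;}
\label{eq:main}
\end{equation}
uniformly in $N$ and $\kappa$ (Theorem~\ref{thm:risk}). Here $\rho(h,v)$ is the minimax risk for a normal mean in $[-h,h]$ observed with variance $v$.

\item The exact ordering can be recovered asymptotically if and only if the second term in Eq.~\eqref{eq:main} is negligible. When that term dominates, a calibrated belt can do no better in the worst case than a coin. For fixed $N$, $\kappa=\infty$ and $68.27\%$ belts, the least worst-case $\Dord$ is $\phi(1)\nu\lambda+o(\lambda)$ (Theorem~\ref{thm:order}).

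\item A sharp law of the same form holds when the covariance is an unknown function of the data with a small Lipschitz constant $\ell$, provided the unweighted mean has bounded additional variance. For $1/\ell\ll N\ll1/\ell^2$ the unweighted mean is then minimax. For $N\ll\ell^{-4/3}$ the publisher can restore full efficiency by shifting the central values (Theorem~\ref{thm:general}).
\end{enumerate}

\paragraph{Consequences for experimental practice.}
Once $N\lambda$ is of order one, withholding the size of the normalization uncertainty can cost a finite fraction of the information in the measurement. No fitting method recovers it in all cases, while publishing that one number recovers all of it.

\paragraph{Plan of the paper.}
Section~\ref{sec:model} asks what the published numbers reveal. Section~\ref{sec:risk} gives the best achievable estimate, and Section~\ref{sec:ordering} the best achievable ordering. Section~\ref{sec:general} drops the assumption of a shared normalization. Section~\ref{sec:practice} discusses the practical implications. The proofs are in the appendices.

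\section{The published summary and what it hides}
\label{sec:model}

We use the model of Ref.~\cite{Dorigo}, with a general additive covariance:
\begin{equation}
X=\mu(1+s\xi)\one+\epsilon,\qquad \xi\sim\Nn(0,1),\qquad \epsilon\sim\Nn(0,\Sigma).
\end{equation}
Here $X\in\R^N$ with $N\ge2$, $\one$ is the vector of ones, $\mu>0$, $s\ge0$, $\Sigma$ is positive definite, and $\xi$ and $\epsilon$ are independent. The \emph{publication} is the pair
\begin{equation}
(X,\hat V),\qquad \hat V=\Sigma+uXX^\T,\qquad u\equiv s^2 .
\end{equation}
The reader knows this form, but knows neither $\Sigma$ nor $u$.

Someone who knows both would compute
\[
\tau^2=(\one^\T\Sigma^{-1}\one)^{-1},\qquad m=\tau^2\one^\T\Sigma^{-1}X,\qquad
H=(X-m\one)^\T\Sigma^{-1}(X-m\one).
\]
With $\sigma^2=\tau^2+u\mu^2$, the variables $Z=(m-\mu)/\sigma\sim\Nn(0,1)$ and $H\sim\chi^2_\nu$ are independent. The exact likelihood for $\mu$ depends on $m$ alone. The unweighted mean $\bar x$ is also unbiased, with variance $\sigma^2+\Var(\bar x-m)$.

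\subsection{The reader's problem}

For $\lambda>0$ and $\kappa\in(0,\infty]$, let $\mathcal C=\mathcal C(N,\lambda,\kappa)$ be the set of all $(\mu,\Sigma,s)$ for which
\begin{equation}
y\equiv\frac{\sigma}{\lambda\mu}\in\bigl[\tfrac12,1\bigr],\qquad \Var(\bar x-m)\le\kappa^2\mu^2 .
\end{equation}
The first condition fixes the scale of the relative uncertainty and implies $u\le\lambda^2$. The second limits the cost of ignoring the covariance, and is vacuous for $\kappa=\infty$. A \emph{procedure} may use the publication, the numbers $N,\lambda,\kappa$, and independent random numbers. We want to find
\begin{equation}
R=\inf_{\hat\mu}\ \sup_{\mathcal C}\ \E\Bigl(\frac{\hat\mu}{\mu}-1\Bigr)^2 .
\end{equation}
A reader who is told $s$ recovers $\Sigma$, and hence $m$, and has risk at most $\lambda^2$.

\subsection{The goodness of fit becomes informative}

Fix an orthonormal basis of $\one^\perp$, and let $r\in\R^\nu$ be the coordinates of $X$ in it. In the coordinates $(\bar x,r)$ there is a unique factorization
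\begin{equation}
\Sigma=FF^\T,\qquad F=\begin{pmatrix}\tau&a^\T\\0&L\end{pmatrix},
\label{eq:factor}
\end{equation}
with $a\in\R^\nu$ and $L$ lower triangular with positive diagonal. The vector $z=L^{-1}r$ is standard normal and independent of $Z$, and
\[
\bar x=m+a\cdot z,\qquad H=|z|^2,\qquad \Var(\bar x-m)=|a|^2 .
\]
The reader can factor $\hat V$ in the same way, obtaining $(\hat\sigma,\hat a,\hat L)$ in place of $(\tau,a,L)$, and can form $\hat z=\hat L^{-1}r$. Then $\hat m=\bar x-\hat a\cdot\hat z$ is the usual least-squares fit, $\hat\sigma$ is its quoted error, and $\hat H=|\hat z|^2$ is its minimum $\chi^2$. Define the partial sums
\[
S_j=z_1^2+\dots+z_j^2,\qquad \hat S_j=\hat z_1^2+\dots+\hat z_j^2,\qquad 1\le j\le\nu .
\]

\begin{proposition}
\label{prop:exact}
Let $M$ be the lower triangular Cholesky factor of $I+uzz^\T$. Then $\hat L=LM$, $\hat z=M^{-1}z$, $\hat a=M^\T a+um\hat z$, and
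\begin{equation}
\boxed{\;\frac1{\hat S_j}=\frac1{S_j}+u,\qquad
\hat m=\frac{m}{1+uH}=m(1-u\hat H),\qquad \hat\sigma^2=\tau^2+um\hat m .\;}
\label{eq:exact}
\end{equation}
\end{proposition}

The expressions for $\hat m$, $\hat\sigma$ and $\hat H=\hat S_\nu$ are known; see Refs.~\cite{Dagostini,Neudecker} and the arbitrary-$N$ reduction in Ref.~\cite{Dorigo}. The first identity shows how to use them. The law of $(1/S_j)_{j\le\nu}$ involves no unknown parameter, and the reader sees this vector translated by $u$.

One consequence is immediate. The fitted value and the fitted $\chi^2$ shrink by the same factor, so $\hat m/\hat H=m/H$. Using $\E H^{-1}=1/(\nu-2)$ and $\E H^{-2}=1/[(\nu-2)(\nu-4)]$, we find for $\nu>4$ that
\begin{equation}
\tilde\mu=\frac{(\nu-2)\,\hat m}{\hat H}
\quad\text{satisfies}\quad
\E\tilde\mu=\mu,\qquad
\frac{\Var\tilde\mu}{\mu^2}=\frac{\sigma^2}{\mu^2}+\frac{2(1+\sigma^2/\mu^2)}{\nu-4}.
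\label{eq:unbiased}
\end{equation}
The PPP bias can therefore be removed exactly without knowing $s$, at the price of an added relative variance of about $2/\nu$. The next section shows how much of this price is necessary.

\section{The least error a reader can achieve}
\label{sec:risk}

Let $\rho(h,v)$ be the minimax mean squared error for estimating $\theta\in[-h,h]$ from one observation $\Nn(\theta,v)$. We use the following classical facts \cite{CS,DLM}. The function $\rho$ is continuous and nondecreasing in both arguments, and $\rho(ch,c^2v)=c^2\rho(h,v)$. There is a least favorable prior with finite support, whose posterior mean is minimax. Finally,
\begin{equation}
\frac45\,\frac{h^2v}{h^2+v}\le\rho(h,v)\le\frac{h^2v}{h^2+v},
\label{eq:rho}
\end{equation}
and the upper bound is asymptotically exact as $h/\sqrt v$ tends to $0$ or to $\infty$.

From now on we set
\begin{equation}
h=\frac{\nu\lambda^2}{2},\qquad \frac1v=\frac{2\nu}3+\frac1{\kappa^2},\qquad
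\Ex=\frac{\rho(h,v)}{\lambda^2}\asymp\min\Bigl\{\nu^2\lambda^2,\ \frac1{\nu\lambda^2},\ \frac{\kappa^2}{\lambda^2}\Bigr\}.
\end{equation}

\begin{theorem}
\label{thm:risk}
As $\lambda\to0$, uniformly in $N\ge2$ and $\kappa\in(0,\infty]$,
\begin{equation}
\boxed{\;R=(1+o(1))\,\lambda^2\,(1+\Ex).\;}
\end{equation}
Suppose in addition that $\kappa/\lambda$ stays bounded and $\nu\lambda^2\to0$. Then for every $\varepsilon>0$ the lower bound persists, up to a factor $1-\varepsilon$, when $\Sigma$ is required to have condition number below a suitable constant independent of $N$ and $\lambda$.
\end{theorem}

The formula has a simple reading. The relative displacement of the fit is governed by $t=\nu u$, which lies in $[0,2h]$. The partial sums of the $\chi^2$ measure $t$ with variance $3/(2\nu)$. The gap $\bar x-\hat m$ between the unweighted mean and the fit, a statistic of Hausman's type \cite{Hausman}, measures it with variance at most $\kappa^2$. The lower bound says that nothing else in the publication helps.

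\subsection{Three regimes}

For $\kappa=\infty$ the excess $\Ex$ is not monotone in the number of measurements.
\begin{itemize}[leftmargin=1.6em]
\item For $\nu\ll1/\lambda$ we have $\Ex\to0$, and the uncorrected fit is efficient.
\item For $1/\lambda\ll\nu\ll1/\lambda^2$ we have $\Ex\to\infty$. The excess grows as $\nu^2\lambda^2/4$, reaches a maximum of order $\lambda^{-2/3}$ at $\nu\asymp\lambda^{-4/3}$, and then falls as $3/(2\nu\lambda^2)$.
\item For $\nu\gg1/\lambda^2$ we again have $\Ex\to0$. The uncorrected fit can be grossly wrong, but Eq.~\eqref{eq:unbiased} is efficient.
\end{itemize}
For orientation, at $\lambda=5\%$ and $N=61$ the limiting formula and Eq.~\eqref{eq:rho} give a value of $1+\Ex$ between $2.4$ and $2.9$. We have not quantified the corrections at finite $\lambda$.

\subsection{The minimum $\chi^2$ is not enough}

Equation~\eqref{eq:unbiased} adds a variance $2/\nu$, whereas the optimal constant is $3/2$. The improvement comes from the way the $\chi^2$ accumulates. For $\nu\ge20$ put
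\begin{equation}
Y_1=\nu\Biggl[\frac32\Bigl(\frac1{\hat H}-\frac1\nu\Bigr)-\frac12\sum_{j=20}^{\nu}c_j\Bigl(\frac1{\hat S_j}-\frac1j\Bigr)\Biggr],
\qquad c_j=\frac{j^2}{\sum_{i=20}^\nu i^2}.
\label{eq:Y1}
\end{equation}
The cutoff at $20$ serves only to make moments finite. The statistic $Y_1$ estimates $t$ with asymptotic variance $3/(2\nu)$, whichever basis was chosen for $r$. The gain thus requires breaking a symmetry of the problem. James and Stein \cite{JamesStein} found a similar effect in covariance estimation, and our lower bound uses the same triangular group.

\subsection{When the plain average is optimal}

If $\kappa\ll\min\{\nu\lambda^2,\nu^{-1/2}\}$, Theorem~\ref{thm:risk} gives
\begin{equation}
R\sim\lambda^2+\kappa^2 ,
\end{equation}
and this risk is attained by $\bar x$. In particular, if $\kappa$ is a fixed multiple of $\lambda$, the unweighted mean is asymptotically minimax throughout $1/\lambda\ll\nu\ll1/\lambda^2$. By the last part of the theorem, this conclusion does not rely on nearly singular matrices.

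\section{What remains of the likelihood-ratio ordering}
\label{sec:ordering}

Fix a confidence level $\gamma\in(0,1)$. Let $A_E(\mu)$ be the likelihood-ratio acceptance region of probability $\gamma$ in the full model, with $\Sigma$ and $s$ known. A \emph{reader's belt} is any procedure that accepts or rejects each tested $\mu$, and $A(\mu)$ is the event that it accepts. Following Ref.~\cite{Dorigo}, we set $\Dord=\Pp[A(\mu)\triangle A_E(\mu)]$ at the true $\mu$. Let
\[
D^*=\inf_{\text{reader's belts}}\ \sup_{\mathcal C}\ \Dord .
\]

\begin{theorem}
\label{thm:order}
Let $\lambda\to0$.
\begin{enumerate}[leftmargin=2.2em,label=(\alph*)]
\item If $N\ge2$ is fixed, $\kappa=\infty$ and $\gamma=\Pp(|Z|\le1)$, then
\begin{equation}
\boxed{\;D^*=\phi(1)\,(N-1)\,\lambda+o(\lambda).\;}
\end{equation}
This value is attained by accepting $\mu$ when $\bigl|(\hat m-\mu)/\hat\sigma+\lambda\hat H/2\bigr|\le1$.
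\item For arbitrary sequences of $N$ and $\kappa$, we have $D^*\to0$ if and only if $\Ex\to0$.
\item If $\Ex\to\infty$, then every sequence of reader's belts whose coverage tends to $\gamma$ uniformly on $\mathcal C$ satisfies
\begin{equation}
\boxed{\;\liminf\ \sup_{\mathcal C}\ \Dord\ \ge\ 2\gamma(1-\gamma).\;}
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) extends Eq.~\eqref{eq:dorigo} from one method to all methods. The least-squares belt has worst case $2\phi(1)\nu\lambda$. A correction that assumes $\beta=\frac12$ halves this, and no correction does better. The optimal rule uses the goodness of fit explicitly.

The bound in part (c) is about $43\%$ at the $68.27\%$ level. It is the disagreement rate of a coin that accepts with probability $\gamma$. The proof shows that, on average over a suitable family of experiments, the whole publication is asymptotically independent of the exact decision.

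\section{Beyond a shared normalization}
\label{sec:general}

A covariance can depend on the data in many other ways. Suppose that $X\sim\Nn(x_0,V_0)$ and that the published matrix is $V(X)$. Here $V$ is an unknown, continuously differentiable map into the positive definite matrices, with $V(x_0)=V_0$. We call the dependence \emph{$\ell$-weak} if, in operator norm,
\begin{equation}
\bigl\|V_0^{-1/2}[V(x)-V(x')]V_0^{-1/2}\bigr\|\le\ell\,\bigl|V_0^{-1/2}(x-x')\bigr|
\label{eq:weak}
\end{equation}
for all $x,x'$ in the ellipsoid $|V_0^{-1/2}(x-x_0)|\le2\sqrt N$. When $\ell\sqrt N\to0$, the published matrix is correct to a vanishing relative error in every direction, with probability tending to one.

For a common mean we have $x_0=\mu\one$ with $\mu\in\R$. Let $m$ be the least-squares fit that uses $V_0$. We consider all $\ell$-weak models with $\Var m\le1$ and $\Var(\bar x-m)\le k$.

\begin{theorem}
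\label{thm:general}
Let $N\to\infty$ and $\ell\sqrt N\to0$.
\begin{enumerate}[leftmargin=2.2em,label=(\alph*)]
\item For fixed $k\in(0,\infty)$, the minimax risk over these models of a reader who sees $(X,V(X))$ is
\begin{equation}
\boxed{\;\inf_{\hat\mu}\sup\E(\hat\mu-\mu)^2=1+\rho(\ell N,k)+o(1).\;}
\end{equation}
In particular, $\bar x$ is asymptotically minimax if $\ell N\to\infty$.
\item Suppose instead that the published values are
\begin{equation}
X_i+\sum_j\frac{\partial V_{ij}}{\partial x_j}(X),
\label{eq:shift}
\end{equation}
with the same matrix $V(X)$, and that the dependence is $\ell$-weak. Consider any linear model of fixed dimension that contains $x_0$. The least-squares fit to these values differs from the fit to $X$ with $V_0$ by $O_P(\ell\sqrt N+\ell^2N^{3/2})$ standard deviations in each parameter.
\end{enumerate}
\end{theorem}

The goodness of fit gives no rescue in part (a), because the precise form of the data dependence is no longer known. In the range $1/\ell\ll N\ll\ell^{-4/3}$ the two parts apply together: the reader cannot improve on the plain average, while the publisher can restore full efficiency without releasing any additional number.

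The shift comes from Stein's identity \cite{Stein}. For $V=\operatorname{diag}(x)$ it adds one count per bin, much as in Mighell's statistic for Poisson data \cite{Mighell}. For a shared normalization it multiplies the values by $1+(N+1)s^2$.

\section{Discussion and implications for experimental practice}
\label{sec:practice}

\paragraph{When is the total covariance enough?}
In our model the criterion is $\Ex\ll1$. The simplest sufficient condition is $N\lambda\ll1$, where $\lambda$ refers to the combined result. A measurement with a few dozen points and a precision of a few percent already lies outside this range.

\paragraph{Does a good fit show that the puzzle is absent?}
Not in the range $1/\lambda\ll N\ll\lambda^{-4/3}$. There the fit can be displaced by many standard deviations, while Lemma~\ref{lem:lan} shows that the law of the minimum $\chi^2$, and of all its partial sums, is asymptotically unchanged.

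\paragraph{Should a reader use the goodness of fit to correct the result?}
Only if the form of the covariance is trusted. Equation~\eqref{eq:unbiased} attributes a low $\chi^2$ entirely to the normalization term. Overestimated additive errors would be mistaken for PPP.

\paragraph{What should be published?}
Preferably the statistical model \cite{Cranmer}. For a shared normalization, the number $s$ suffices. For a general weak dependence, the shift in Eq.~\eqref{eq:shift} suffices in the range stated above.

\paragraph{What has not been settled?}
Our lower bounds are worst-case results, and structural knowledge about $\Sigma$ can defeat them. The priors that establish the constant $3/2$ use very ill-conditioned matrices. We have treated bounded condition numbers only in the regime stated in Theorem~\ref{thm:risk}. We have not determined the sharp risk for several independent normalizations or for non-Gaussian errors.

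\section{Conclusions}

For Gaussian measurements with a shared normalization of undisclosed size, Peelle's Pertinent Puzzle involves a loss of information, whose worst-case size at small $\lambda$ is given by Eq.~\eqref{eq:main}. The same quantity decides whether the likelihood-ratio ordering can be reconstructed from the publication.

The ancillary disagreement among the measurements plays two roles. It displaces the usual fit, as Ref.~\cite{Dorigo} emphasized. It also carries an imprint of the undisclosed normalization, which the reader can use to undo the displacement. The first effect matters from $N\approx1/\lambda$ onward, and the second gives a full repair only beyond $N\approx1/\lambda^2$.

\clearpage
\appendix

\section{Exact reduction of the publication}
\label{app:exact}

We prove uniform statements by taking an arbitrary sequence with $\lambda\to0$ and passing to subsequences as needed. Distances between laws are in total variation. We repeatedly use the following consequence of the change-of-variables formula. If maps converge to a diffeomorphism in $C^1$ on compact sets, then the images of a fixed density converge to its image under the limit.

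\begin{proof}[Proof of Proposition~\ref{prop:exact}]
The residual block of $\hat V$ is $L(I+uzz^\T)L^\T$, so $\hat L=LM$ and $\hat z=M^{-1}z$. The off-diagonal block gives
\[
\hat L\hat a=La+u\bar x\,r=L\,(MM^\T a+umz),
\]
which is the formula for $\hat a$. The leading $j\times j$ block of $M$ is the Cholesky factor of the leading block of $I+uzz^\T$. The Sherman--Morrison formula therefore gives $\hat S_j=S_j/(1+uS_j)$. Next, $\hat a\cdot\hat z=a\cdot z+um\hat H$, so $\hat m=m(1-u\hat H)$. Finally,
\[
|\hat a|^2=|a|^2+u(a\cdot z)^2+2um\,a\cdot z+u^2m^2\hat H ,
\]
and hence $\hat\sigma^2=\tau^2+|a|^2+u\bar x^2-|\hat a|^2=\tau^2+um\hat m$.
\end{proof}

Let $P_u$ be the law of $\hat S=(\hat S_1,\dots,\hat S_\nu)$, and put
\[
\Gamma=\sum_{i=1}^\nu(i-1)(z_i^2-1)=\nu(H-\nu)-\sum_{j=1}^\nu(S_j-j).
\]
By Lyapunov's theorem, $\nu^{-3/2}\Gamma$ converges in law to $\Nn(0,2/3)$.

\begin{lemma}
\label{lem:lan}
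Let $\nu\to\infty$ and $u=t/\nu$ with $t=O(\nu^{-1/2})$. Under $P_0$,
\[
\log\frac{dP_u}{dP_0}=-\frac{t\,\Gamma}{\nu}-\frac{\nu t^2}{3}+o_P(1).
\]
Thus the information on $t$ is $2\nu/3$, and the distance between $P_u$ and $P_0$ tends to zero if $t\sqrt\nu\to0$.
\end{lemma}

\begin{proof}
The density of $(S_j)$ is proportional to $e^{-S_\nu/2}\prod_j(S_j-S_{j-1})^{-1/2}$, with $S_0=0$. Substituting $S_j=\hat S_j/(1-u\hat S_j)$ gives
\[
\log\frac{dP_u}{dP_0}=-\frac{u\hat H^2}{2(1-u\hat H)}-\frac12\log(1-u\hat H)-\sum_j\log(1-u\hat S_j)
\]
on $\{u\hat H<1\}$, and the ratio is zero elsewhere. Under $P_0$ we have $\hat S=S$. The coefficient of $u$ is $-H^2/2+H/2+\sum_jS_j=-\Gamma+O_P(\nu)$. The coefficient of $u^2$ is $-H^3/2+H^2/4+\frac12\sum_jS_j^2=-\nu^3/3+o_P(\nu^3)$. The remainder is $O_P(u^3\nu^4)=o_P(1)$. The last assertion holds because a likelihood ratio that tends to one in probability also does so in $L^1$.
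\end{proof}

The next lemma disposes of the rest of the matrix. Write $G=\bar x-\hat m$.

\begin{lemma}
\label{lem:reduce}
Fix $N$, $\kappa_1>0$ and $\varepsilon>0$. Give $(\mu,\tau,u)$ any prior, and let $a\sim\Nn(0,\kappa_1^2I/\nu)$ independently. There is an independent prior on $L$ with the following property. The joint law of $(\mu,\tau,u,Z)$ and the publication is within $\varepsilon$ of one in which the publication is generated from
\[
(\hat S,\ G,\ \hat m,\ \hat\sigma)
\]
by independent randomization. Moreover,
\begin{equation}
G=um\hat H+\kappa_1\sqrt{H/\nu}\;\zeta ,
\label{eq:gap}
\end{equation}
where $\zeta\sim\Nn(0,1)$ is independent of $(\mu,\tau,u,Z,z)$.
\end{lemma}

\begin{proof}
The publication is equivalent to $(\hat L,\hat z,\hat a,\hat m,\hat\sigma)$, and only $\hat L=LM$ involves $L$. The group of lower triangular matrices with positive diagonal is solvable, hence amenable. By Reiter's condition \cite{BondarMilnes}, for every compact subset there is a law for $L$ that is moved by at most $\varepsilon/2$ under right multiplication by any element of that subset. Choose the subset to contain $M$ with probability at least $1-\varepsilon/2$. At cost $\varepsilon$, we may then replace $\hat L$ by a matrix independent of everything else.

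Multiplying $MM^\T=I+uzz^\T$ by $M^{-1}$ on the left and by its transpose on the right gives $M^\T M=(I-u\hat z\hat z^\T)^{-1}$. Given $(\mu,\tau,u,Z,z)$, the vector $\hat a$ is therefore Gaussian with mean $um\hat z$ and covariance $(\kappa_1^2/\nu)(I-u\hat z\hat z^\T)^{-1}$. Its component orthogonal to $\hat z$ is centered, has covariance $\kappa_1^2/\nu$ times the identity on $\hat z^\perp$, and is independent of $\hat a\cdot\hat z=G$. It can thus be generated from $\hat z$. Equation~\eqref{eq:gap} follows from $G=um\hat H+a\cdot z$.

Finally, changing the sign of $z_j$ changes only the sign of $\hat z_j$. The signs of $\hat z$ are therefore uniform and independent of $(\mu,\tau,u,Z,\hat S,\zeta)$, so $\hat z$ can be generated from $\hat S$.
\end{proof}

\section{An estimator that attains the bound}
\label{app:upper}

Put $B^2=\lambda^2+\rho(h,v)$. If $\nu\lambda\to0$, use $\hat m$. Since $\hat m/\mu-1=(\lambda yZ-uH)/(1+uH)$, its risk is at most $\lambda^2+\lambda^4\nu(\nu+2)=\lambda^2(1+o(1))$.

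We may therefore assume $\nu\lambda\ge c>0$. Then $\nu\to\infty$ and $v\to0$. We first choose the estimator, and then consider an arbitrary sequence of points of $\mathcal C$.

\paragraph{Two measurements of $t=\nu u$.}
By Eq.~\eqref{eq:exact}, $Y_1-t$ is the expression in Eq.~\eqref{eq:Y1} with $S_j$ in place of $\hat S_j$. Write
\[
\frac1{S_j}-\frac1j=-\frac{S_j-j}{j^2}+\frac{(S_j-j)^2}{j^2S_j}.
\]
For $j\ge20$ the last term has $L^4$ norm $O(j^{-2})$, by H\"older's inequality. Since $\sum_{i=20}^\nu i^2=\nu^3/3+O(\nu^2)$, we obtain
\[
Y_1-t=-\frac{3\Gamma}{2\nu^2}+O_{L^4}(\nu^{-1}).
\]
The leading term has asymptotic variance $3/(2\nu)$. Equation~\eqref{eq:exact} also gives
\[
Y_2\equiv\frac{\nu}{\hat H}\Bigl(1-\frac{\hat m}{\bar x}\Bigr)=t+\frac\nu H\,\frac{a\cdot z}{\bar x}.
\]
If $\nu\kappa^2\to\infty$, set $Y=Y_1$ and $\Omega=\{|H/\nu-1|\le\frac14\}$. Otherwise we may assume $\kappa^2=O(1/\nu)$. We then set
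\[
Y=v\Bigl(\frac{2\nu}3Y_1+\frac{Y_2}{\kappa^2}\Bigr)
\]
and add the condition $|\bar x/\mu-1|\le\frac12$ to $\Omega$. In both cases, Gaussian and $\chi^2$ tail bounds give $\Pp(\Omega^c)\le Ce^{-c'/\lambda}$, and $(Y-t)1_\Omega/\sqrt v$ is bounded in $L^4$.

Up to $o_P(1)$, the variable $(Y-t)/\sqrt v$ has the form $\sum_i[\alpha_iz_i+\beta_i(z_i^2-1)]$, with $\max|\beta_i|\to0$ and $\sum\alpha_i^2+2\sum\beta_i^2\le1+o(1)$. Its characteristic function is the product of the factors
\[
(1-2i\omega\beta_j)^{-1/2}\exp\Bigl[-i\omega\beta_j-\frac{\omega^2\alpha_j^2}{2(1-2i\omega\beta_j)}\Bigr].
\]
Along subsequences it therefore has a centered normal limit of variance at most one, independent of $Z$.

\paragraph{Using the bound $0\le t\le2h$.}
Let $h/\sqrt v\to h_\infty\in[0,\infty]$. If $h_\infty=0$, take $\hat t=h$. If $h_\infty=\infty$, take $\hat t=Y$. Otherwise take
\[
\hat t=h+\sqrt v\,\delta\bigl((Y-h)/\sqrt v\bigr),
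\]
where $\delta$ is the minimax rule for $[-h_\infty,h_\infty]$ at unit variance. This rule is bounded and continuous.

In this last case we need the limiting variance to be exactly one. When $Y_2$ is used, we first add to it independent centered Gaussian noise of variance $(\kappa^2-|\hat a|^2/\hat m^2)_+$. To check that this works, note that $h\asymp\sqrt v\to0$, so $uH\to0$ and $\hat m/\mu\to1$ in probability. The singular values of $M$ lie in $[1,\sqrt{1+uH}]$, and $|um\hat z|/\mu=O_P(h/\sqrt\nu)=o_P(\kappa)$. Hence $|\hat a|/\hat m=|a|/\mu+o_P(\kappa)$, as required.

In all three cases the error $e=\hat t-t$ has the following properties. The variable $e1_\Omega/\sqrt{\rho(h,v)}$ is bounded in $L^4$. Its subsequential limits in law are independent of $Z$ and have second moment at most one.

\paragraph{Correcting the fit.}
Let $\Pi$ be the projection onto $[\frac12,2]$, and define
\begin{equation}
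\hat\mu=\frac{\nu\hat m/\hat H}{\Pi(\nu/\hat H-\hat t)}=m\,\frac{\nu/H}{\Pi(\nu/H-e)}.
\label{eq:estimator}
\end{equation}
On $\Omega$ we have $|\hat\mu/m-1|\le2|e|$. Also $\hat\mu/m-1=e(1+o_P(1))$, so
\[
\hat\mu/\mu-1=\lambda yZ+e+o_P(B).
\]
The variable $1_\Omega(\hat\mu/\mu-1)/B$ is bounded in $L^3$, and its limits in law have second moment at most one. Hence $\E[1_\Omega(\hat\mu/\mu-1)^2]\le(1+o(1))B^2$.

Finally, $|\hat\mu/\mu|\le2(\nu/H)|m|/\mu$ is bounded in $L^4$, so $\Omega^c$ contributes $O(\Pp(\Omega^c)^{1/2})=o(\lambda^2)$. This proves the upper bound in Theorem~\ref{thm:risk}. \qed

\section{No procedure does better}
\label{app:lower}

Fix $\eta\in(0,\frac14)$ and $T>1$. Suppose first that $\nu\lambda\to0$, so that $\Ex\to0$. Take $s=0$, $\Sigma=N\lambda^2I$ and $\mu\in[1,1+\eta]$. Then $\bar x\sim\Nn(\mu,\lambda^2)$ is sufficient, and $R\ge\rho(\eta/2,\lambda^2)/(1+\eta)^2$. Letting $\lambda\to0$ and then $\eta\to0$ gives the claim. From now on assume $\nu\lambda\ge c>0$.

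\paragraph{The prior.}
Put
\[
t_1=\min\{(1-2\eta)\nu\lambda^2,\ T\sqrt v\},\qquad \kappa_1=\min\{(1-\eta)\kappa,\ T\nu^{-1/2}\}.
\]
For fixed $\eta$ and $T$, the number $t_1$ is $O(\nu^{-1/2})$, $O(\kappa_1)$ and $O(B)$. Draw independently $\mu$ uniform on $[1,1+\eta]$, $y$ uniform on $[1-\eta,1]$, and $t$ from a prior $\pi$ on $[0,t_1]$ chosen below. Set
\[
u=t/\nu,\qquad \tau^2=\mu^2(\lambda^2y^2-u)\ge\eta^2\lambda^2 .
\]
Draw $a$ and $L$ as in Lemma~\ref{lem:reduce}, with $\varepsilon\to0$. Since $\Pp(|a|>\kappa)\to0$, the parameters lie in $\mathcal C$ with probability tending to one.

Let $\psi_K(x)=\min\{x^2,K\}$. For any estimator, the worst-case risk divided by $B^2$ is at least
\[
\E\,\psi_K\bigl((\hat\mu/\mu-1)/B\bigr)-o(1),
\]
where the expectation includes the prior. This loss is bounded, so we may change the joint law by $o(1)$. In particular, we may assume that $\hat\mu$ is a randomized function of $(\hat S,G,\hat m,\hat\sigma)$.

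\paragraph{Step 1: the fit and its error carry no information on $t$.}
Put $\hat y=\hat\sigma/(\lambda\hat m)$ and $g=(1+\lambda yZ)/(1+uH)$. By Eq.~\eqref{eq:exact},
\[
\hat m=\mu g,\qquad \hat y^2=g^{-2}\Bigl[y^2-\frac u{\lambda^2}\bigl(1-g(1+\lambda yZ)\bigr)\Bigr].
\]
We have $u/\lambda^2\le1$, and $\lambda|Z|+uH\to0$ in probability. Conditionally on $(t,Z,z,\zeta)$, the map $(\mu,y)\mapsto(\hat m,\hat y)$ therefore tends to the identity in $C^1$. Hence the pair $(\hat m,\hat y)$ is asymptotically uniform on its rectangle and independent of $(t,Z,z,\zeta)$.

Write $d=\hat\mu/\hat m-1$. Then
\[
\hat\mu/\mu-1=g\,(d+1-1/g)=g\,\bigl(d-t+\lambda\hat yZ+o_P(B)\bigr).
\]
Since $g\to1$ in probability, we may replace the loss by $\psi_K((d-t+\lambda\hat yZ)/B)$.

\paragraph{Step 2: the gap is one Gaussian measurement.}
By Eq.~\eqref{eq:gap}, $G$ is conditionally $\Nn(\hat muH,\kappa_1^2H/\nu)$. Since $H/\nu\to1$ and $t_1=O(\kappa_1)$, we may replace this law by $\Nn(\hat mt,\kappa_1^2)$.

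In the resulting joint law, $Z$ is independent of $t$ and of the data, and $(\hat m,\hat y)$ is independent of $(t,\hat S)$. The variable $G/\hat m$ can be generated by adding noise to an observation $\Nn(t,\kappa_2^2)$, where $\kappa_2=\kappa_1/(1+\eta)$. So $d$ is a randomized function of that observation and of an independent $\hat S\sim P_{t/\nu}$.

\paragraph{Step 3: removing the truncation.}
The average of the loss over $Z$ is nondecreasing in $|d-t|$, because $Z$ is symmetric and unimodal. We may therefore assume $d\in[0,t_1]$. Then $(d-t)/B$ is bounded, and removing the truncation changes the expected loss by an amount that tends to zero as $K\to\infty$, uniformly along the sequence. Without truncation the expected loss is at least
\[
\bigl[(1-\eta)^2\lambda^2+\E(d-t)^2\bigr]/B^2 .
\]

\paragraph{Step 4: the bounded normal mean.}
Let $1/v_1=2\nu/3+1/\kappa_2^2$. The ratio $t_1/\sqrt{v_1}$ is bounded, and we may assume that it converges to $2h_1$. By Lemma~\ref{lem:lan}, the likelihood ratios for $t/\sqrt{v_1}$ converge jointly in law to those of a Gaussian shift with unit variance.

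If $h_1>0$, let $\pi$ be the least favorable prior for $[-h_1,h_1]$, mapped affinely onto $[0,t_1]$. If $h_1=0$, let $\pi$ put equal mass on $0$ and $t_1$. For a finite prior, the posterior variance is a bounded continuous function of the likelihood ratios. The Bayes risks therefore converge, and
\[
\E(d-t)^2\ge(1-o(1))\,\rho(t_1/2,v_1).
\]

It remains to compare this with $\rho(h,v)$. The ratio $v_1/v$ is bounded below by a number that tends to one as $\eta\to0$ and $T\to\infty$. Moreover $t_1/2\ge(1-2\eta)\min\{h,T\sqrt v/2\}$, and
\[
\rho\bigl(\min\{h,T\sqrt v/2\},v\bigr)\ge\rho(T/2,1)\,\rho(h,v).
\]
Since $\rho(T/2,1)\to1$, monotonicity and scaling of $\rho$ give $\liminf R/B^2\ge1$.

\paragraph{Well-conditioned matrices.}
Suppose that $\kappa/\lambda$ is bounded and $\nu\lambda^2\to0$. Then $v\sim\kappa^2$ and $t_1\sqrt\nu\to0$. The case $\nu\lambda\to0$ used a multiple of the identity, so again assume $\nu\lambda\ge c$.

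Change the prior on $L$ to $LL^\T=c_0W$, where $W$ is a standard Wishart matrix with $n=4\nu$ degrees of freedom and $c_0=N\lambda^2/n$. With probability tending to one, the eigenvalues of $W/n$ lie in $[\frac15,3]$. In the orthonormal coordinates $(\sqrt N\bar x,r)$, the factor of $\Sigma/(N\lambda^2)$ has blocks $\tau/\lambda$, $a^\T/\lambda$ and a Cholesky factor of $W/n$. This factor and its inverse are bounded in terms of $\eta$ and the bound on $\kappa/\lambda$.

With $C=LL^\T$, the pair $(r,C)$ has density proportional to
\[
(\det C)^{(n-\nu-2)/2}\exp\bigl[-\tr C/(2c_0)-r^\T C^{-1}r/2\bigr].
\]
The reader sees $r$ and $\hat C=C+urr^\T$. This change of variables has unit Jacobian, so the log likelihood ratio of $u$ against $0$ is
\[
\frac{n-\nu-2}2\log(1-u\hat H)+\frac{u|r|^2}{2c_0}-\frac{u\hat H^2}{2(1-u\hat H)} .
\]
Under $u=0$ we have $|r|^2/(c_0H)\sim\chi^2_n$, and this expression equals
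\[
\frac{uH}2\Bigl[\frac{|r|^2}{c_0H}-H-(n-\nu-2)\Bigr]+O_P(u^2\nu^3)=o_P(1),
\]
because the bracket is $O_P(\sqrt\nu)$ and $u\nu^{3/2}\to0$. Thus $(r,\hat C)$ carries asymptotically no information on $t$.

The decomposition of $\hat a$ in Lemma~\ref{lem:reduce} holds conditionally on $L$, and so do Steps 1 and 2. The proof therefore goes through with $(r,\hat C)$ in place of $\hat S$ and with $v_1=\kappa_2^2$. Choosing $\eta$ and $T$ in terms of $\varepsilon$ completes the proof of Theorem~\ref{thm:risk}. \qed

\section{Ordering}
\label{app:order}

Put $b=u/(\lambda y)\in[0,\lambda]$. The exact likelihood-ratio statistic at the true value is \cite{Dorigo}
\begin{equation}
q_E=Z^2-2bZ+O\bigl(\lambda^2(1+Z^2)\bigr),
\label{eq:qE}
\end{equation}
uniformly on $\mathcal C$ for $|Z|\le\log(1/\lambda)$. To check the uniformity, write a trial value as $\mu(1+\lambda yw)$. Up to a constant, $-2\log L$ equals $(Z-w)^2/p+\log p$, where $p=1+2bw+uw^2$. At $w=Z$ this is $o(1)$. If $p<\frac12$, then $|w|\ge c/\lambda$ and the expression diverges. If $p\ge\frac12$, it is $o(1)$ or smaller only for $w=Z+O(1)$. Taylor expansion in that range gives Eq.~\eqref{eq:qE}.

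In particular, $A_E$ differs from $\{|Z|\le z_\gamma\}$ with vanishing probability, where $\Pp(|Z|\le z_\gamma)=\gamma$. We write $\hat Z=(\hat m-\mu)/\hat\sigma$.

\paragraph{Part (a).}
Outside an event of probability $o(\lambda)$, both $|Z|$ and $\sqrt H$ are at most $\log(1/\lambda)$. Let $\tilde O(\lambda^2)$ denote $\lambda^2$ times a power of $\log(1/\lambda)$. Equations~\eqref{eq:exact} and \eqref{eq:qE} give
\[
\hat Z=Z-b(H+Z^2)+\tilde O(\lambda^2),\qquad \hat H=H+\tilde O(\lambda^2),\qquad q_E=(Z-b)^2+\tilde O(\lambda^2).
\]
Since $\Pp(|Z-b|\le1)=\gamma+O(\lambda^2)$, the exact critical value is $1+\tilde O(\lambda^2)$. Near the boundary $Z^2-1$ is of order $\lambda$, up to logarithms. Hence $A_E$ coincides with
\begin{equation}
\{|\hat Z+b\hat H|\le1\}
\label{eq:AE}
\end{equation}
outside strips of width $\tilde O(\lambda^2)$. The stated belt replaces $b$ by $\lambda/2$. It moves both edges by $(b-\lambda/2)H$, so
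\[
\Dord=2\phi(1)\,|b-\lambda/2|\,\nu+o(\lambda)\le\phi(1)\nu\lambda+o(\lambda).
\]

For the lower bound, fix $\mu=1$ and let $y$ be uniform on $[1-\eta,1]$. Compare the hypotheses $u=0$ and $u=(1-2\eta)\lambda^2$. Under the second, $b\ge(1-2\eta)\lambda$. Apply Lemma~\ref{lem:reduce} to their equal mixture, with $\kappa_1=1$ and $\varepsilon=\lambda^2$. At cost $O(\lambda^2)$, Eq.~\eqref{eq:gap} lets us replace the conditional law of $G$ by $\Nn(0,\hat H/\nu)$. The belt is then a randomized function of $(\hat S,\hat Z,\hat\sigma/\lambda)$.

Under both hypotheses, the map from $(S,Z,y)$ to this triple tends to the identity in $C^1$ on compact sets. On compact subsets of the interior of the support, both densities are therefore at least $1-o(1)$ times the density of $(S,Z,y)$.

By Eq.~\eqref{eq:AE}, the exact decisions under the two hypotheses are opposite on two strips next to $\hat Z=\pm1$, each of width at least $(1-2\eta)\lambda\hat H-o(\lambda)$. On these strips any decision is wrong under one hypothesis. Integrating the smaller density and exhausting the support by compact sets, we find that the two averaged values of $\Dord$ sum to at least $2\phi(1)(1-2\eta)\nu\lambda-o(\lambda)$. Now let $\eta\to0$.

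\paragraph{Part (b), sufficiency.}
Let $\Ex\to0$. If $\nu\lambda\to0$, then $\hat Z-Z\to0$ in probability, uniformly on $\mathcal C$, and we accept when $|\hat Z|\le z_\gamma$.

If $\nu\lambda\ge c$, then $v=o(\lambda^2)$. The construction of Appendix~\ref{app:upper} gives $\hat\mu=m+o_P(\lambda\mu)$ and $\hat u\equiv\hat t/\nu=u+o_P(\lambda^2)$. By Eq.~\eqref{eq:exact}, $\sigma^2=\hat\sigma^2+u(\mu^2-m\hat m)$. At the tested value, the reader can thus compute
\[
\sigma_*^2=\hat\sigma^2+\hat u(\mu^2-\hat\mu\hat m)=\sigma^2(1+o_P(1)).
\]
Accepting when $(\hat\mu-\mu)^2\le z_\gamma^2\sigma_*^2$ gives $\Dord\to0$ uniformly.

\paragraph{Part (b), necessity.}
Suppose that $\Ex$ is bounded away from zero. Then $\nu\to\infty$, and $\min\{h,\sqrt v\}\ge4c\lambda$ for some $c>0$. Fix $\mu=1$, let $y$ be uniform on $[\frac12,1]$, and take $\kappa_1=\min\{\kappa/2,\nu^{-1/2}\}$ in Lemma~\ref{lem:reduce}. Compare $t=0$ with $t=c\lambda$. For the latter, $u\le\lambda^2/8$, so $\tau^2>0$. Also $t=O(\kappa_1)$ and $t\sqrt\nu=O(1)$.

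Under either hypothesis, Eqs.~\eqref{eq:exact} and \eqref{eq:gap} show that $\hat S$, $G$ and $(\hat Z,\hat\sigma/\lambda)$ are asymptotically independent. Their laws approach $P_{t/\nu}$, $\Nn(t,\kappa_1^2)$, and the law of $(Z-t/(\lambda y),\,y)$. By Lemma~\ref{lem:lan}, the two laws of $(\hat S,G)$ have an overlap $\int\min(p_0,p_1)$ bounded away from zero.

The two limiting laws of $(\hat Z,\hat\sigma/\lambda)$ have positive densities on $\R\times[\frac12,1]$. The exact decisions differ on the symmetric difference of $\{|\hat Z|\le z_\gamma\}$ and $\{|\hat Z+c\lambda/\hat\sigma|\le z_\gamma\}$, which has positive measure. The overlap of product densities is at least the product of the overlaps. The sum of the two error probabilities is therefore bounded away from zero, and so is $D^*$.

\paragraph{Part (c).}
Since $\Ex\to\infty$, we can choose $t_1$ with $\lambda\ll t_1\ll\min\{h,\sqrt v\}$. Take $\mu$, $y$ and $\kappa_1$ as in the preceding paragraph, and let $t$ be uniform on $[0,t_1]$.

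We have $t_1\ll\kappa_1$, so $G$ may be replaced by an independent $\Nn(0,\kappa_1^2)$ variable. We have $t_1\sqrt\nu\to0$, so by Lemma~\ref{lem:lan} the vector $\hat S$ may be replaced by an independent draw from $P_0$. The remaining data are given by
\[
\frac{1-\hat m}{t_1}=\frac t{t_1}\,\frac{\hat H}\nu\,(1+\lambda yZ)-\frac{\lambda yZ}{t_1},\qquad
\frac{\hat\sigma^2}{\lambda^2}=y^2-\frac u{\lambda^2}\bigl[1-\hat m(1+\lambda yZ)\bigr].
\]
Conditionally on $(Z,\hat S,G)$, the map $(t/t_1,y)\mapsto((1-\hat m)/t_1,\hat\sigma/\lambda)$ tends to the identity in $C^1$. Hence the whole publication is asymptotically independent of $Z$.

If a belt has average coverage $\bar\gamma$ under this prior, its average $\Dord$ is therefore $\gamma(1-\bar\gamma)+\bar\gamma(1-\gamma)+o(1)$. Taking $\bar\gamma\to\gamma$ completes the proof of Theorem~\ref{thm:order}. \qed

\section{General dependence on the data}
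\label{app:general}

Put $w=V_0^{-1/2}(X-x_0)\sim\Nn(0,I_N)$ and $\Delta(w)=V_0^{-1/2}V(X)V_0^{-1/2}-I$. With probability tending to one, $|w|\le2\sqrt N$, and then $\|\Delta\|\le2\ell\sqrt N$. Outside this ball, redefine $\Delta$ by composing it with the projection onto the ball. It is then $\ell$-Lipschitz everywhere, and $\Delta(0)=0$.

Let the $p$ columns of $U$ be an orthonormal basis of the whitened linear model, and let $P=I-UU^\T$. In this basis, the fit with $V_0$ has error $U^\T w$. The fit with $V(X)$ applies the matrix
\begin{equation}
\bigl[U^\T(I+\Delta)^{-1}U\bigr]^{-1}U^\T(I+\Delta)^{-1}=U^\T-U^\T\Delta P+O(\|\Delta\|^2).
\label{eq:weights}
\end{equation}
For a column $e$ of $U$, put $f(w)=P\Delta(w)e$. This field is $\ell$-Lipschitz, so $|\dv f|\le\ell N$. Gaussian integration by parts \cite{Stein} and the Gaussian Poincar\'e inequality give
\begin{align}
\E[f\cdot w]&=\E\dv f,\qquad \Var(f\cdot w)\le4\ell^2N,\label{eq:poincare}\\
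\E(f\cdot w-\dv f)^2&=\E|f|^2+\E\tr\bigl[(\nabla f)^2\bigr]\le2\ell^2N .\label{eq:stein}
\end{align}

\paragraph{Part (b).}
The shift in Eq.~\eqref{eq:shift} transforms as a vector under linear maps. In whitened coordinates it is $\dv\Delta$. For every unit vector $e'$ we have $|e'\cdot\dv\Delta|=|\dv(\Delta e')|\le\ell N$, so $|\dv\Delta|\le\ell N$. By Eq.~\eqref{eq:weights}, the two fits differ in the direction $e$ by
\[
-f\cdot w+e\cdot\dv\Delta+O\bigl(\|\Delta\|^2|w|+\|\Delta\|\,|\dv\Delta|\bigr).
\]
The remainder is $O_P(\ell^2N^{3/2})$. Moreover $|e\cdot\dv\Delta-\dv f|=|\dv(UU^\T\Delta e)|\le p\ell$. Equation~\eqref{eq:stein} finishes the proof.

\paragraph{Part (a), upper bound.}
If $\ell N\to\infty$, use $\bar x$, whose risk is at most $1+k$. Otherwise let $\ell N\to h_\infty<\infty$. Let $\hat m$ and $\hat\sigma$ be the fit and quoted error obtained with $V(X)$. By Eqs.~\eqref{eq:weights} and \eqref{eq:poincare}, $\hat m=m-\theta+o_P(1)$ for a nonrandom $\theta$ with $|\theta|\le\ell N$. Hence
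\[
G=\bar x-\hat m=\theta+(\bar x-m)+o_P(1),
\]
where $\bar x-m$ is centered Gaussian and independent of $m$.

Since $\|\Delta\|\to0$, the statistic $\hat k=\one^\T V(X)\one/N^2-\hat\sigma^2$ estimates $\Var(\bar x-m)$ consistently. Let $G'$ be $G$ plus independent centered Gaussian noise of variance $(k-\hat k)_+$. Let $\delta$ be the minimax rule for $[-h_\infty,h_\infty]$ at variance $k$, and let $\Pi_K$ be the projection onto $[-K,K]$. Use
\[
\hat\mu=\bar x-\Pi_K(G)+\delta(G').
\]
Its squared error is uniformly integrable, so its risk converges along subsequences to that of the Gaussian limit. As $K\to\infty$, the limiting error converges in $L^2$ to $(m-\mu)+\delta(G')-\theta$, uniformly in the parameters. The second moment of this variable is at most $1+\rho(h_\infty,k)$.

\paragraph{Part (a), lower bound.}
In the coordinates $(\bar x,r)$, take $V(x)=F(x)F(x)^\T$ with
\[
F(x)=\begin{pmatrix}1&(a+\theta r/\nu)^\T\\0&I\end{pmatrix},\qquad |\theta|\le h'\equiv\min\{(1-\eta)\ell\nu,\ T\}.
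\]
Then $r\sim\Nn(0,I)$, $m=\mu+Z$ and $\bar x=m+a\cdot r$. Whitening by $F(\mu\one)$ turns $V(x)$ into
\[
\begin{pmatrix}1+\theta^2|r|^2/\nu^2&\theta r^\T/\nu\\ \theta r/\nu&I\end{pmatrix}.
\]
On the relevant ball this has Lipschitz constant at most $(1-\eta)\ell(1+4\ell\sqrt N)$, which is eventually below $\ell$.

Draw $a\sim\Nn(0,(1-\eta)kI/\nu)$, so that $|a|^2\le k$ with probability tending to one. Draw $\theta$ from the least favorable prior for $[-h',h']$ at variance $(1-\eta)k$. Draw $\mu$ uniformly from an interval whose length tends to infinity. With $H=|r|^2$, the publication is equivalent to
\[
r,\qquad \hat a=a+\theta r/\nu,\qquad \hat m=\mu+Z-\theta H/\nu .
\]
The last variable is asymptotically independent of $(Z,\theta,r,a)$. Given $r$, the statistic $\nu\,\hat a\cdot r/H\sim\Nn(\theta,(1-\eta)k\nu/H)$ is sufficient for $\theta$ in $\hat a$, and $H/\nu\to1$.

Any estimator has error $\hat\mu-\mu=(\hat\mu-\hat m)-\theta+Z+o_P(1)$. The truncation argument of Step 3 in Appendix~\ref{app:lower} therefore bounds its worst-case risk below by $1+\rho(h',(1-\eta)k)-o(1)$. Letting $\eta\to0$ and $T\to\infty$ completes the proof of Theorem~\ref{thm:general}. \qed

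\end{document}
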